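# The Exact Threshold of Nearly Regular Sparse Graph Designs for Approximate Quantitative Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how few tests a sparse graph design can use in non-adaptive Quantitative Group Testing (QGT), where a test counts the defective items in a group. There are $K$ random defective items among $N$, and both $K$ and $N/K$ tend to infinity. As in the scheme of Karimi *et al.*, each item is joined to $\ell$ right nodes of a bipartite graph, and each right node performs about $t\log_2(N/K)$ tests given by a binary signature matrix. We fix $\ell$ and $t$ with $(\ell-1)t\ge2$, allow arbitrary signature matrices and decoders, and require an arbitrarily small fraction of errors. For nearly regular graphs, we show that the optimal number of tests is asymptotically $\kappa^*K\log_2(N/K)$, where $\kappa^*$ is given by density evolution. The lower bound holds for every such graph, including graphs with short cycles. A spatially coupled design approaches it with decoding time $K\,\mathrm{polylog}(N/K)$. For $\ell=t=2$ we obtain $0.365\le\kappa^*\le0.511$, whereas the original scheme has constant $1.194$. For fixed $\ell$ and large $t$, no graph of average left degree at most $\ell$ improves on $\kappa^*$ by a factor larger than $1+e^{-\Omega(t\log t)}$.

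## I. Introduction

In Quantitative Group Testing (QGT), $K$ of $N$ items are defective, and a test returns the number of defective items in a chosen group. We study non-adaptive schemes, whose groups are all fixed before any outcome is seen.

Karimi, Kazemi, Heidarzadeh, Narayanan and Sprintson [1] proposed a scheme with three components. A bi-regular graph joins each item to $\ell$ right nodes. Each right node tests its neighbors according to the parity-check matrix of a $t$-error-correcting BCH code. A peeling decoder repeatedly resolves right nodes with at most $t$ unidentified defective neighbors. To leading order the scheme uses $t\,c(t)K\log_2(N/K)$ tests, and the tabulated values of $t\,c(t)$ lie between $1.16$ and $1.25$.

We keep the left degree and the number of tests per right node, and optimize all three components. Our criterion is approximate recovery: the expected number of misclassified items must be at most an arbitrarily small fraction of $K$. Lower bounds under this criterion also apply to exact recovery.

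### A. Related Work

Irregular left degrees reduce the constant of [1] to about $1.09$ for $t=1$ and $1.05$ for $t=2$, at a larger average degree [2]. Walzer [3] showed that peeling on spatially coupled hypergraphs reaches the orientability threshold of random hypergraphs. Applied to [1], this gives $1.115$ for $\ell=t=2$. Mashauri, Graell i Amat and Lentmaier [4] studied spatial coupling for QGT with LDPC codes.

Unrestricted designs can do better in order. Djackov's lower bound is $2K\log(N/K)/\log K$ to leading order [5]. For $K=N^\theta$, Hahn-Klimroth and Müller [6] attain this order in polynomial time, with polynomially many defective items in each test. Our results concern the sparse architecture of [1], where an average test contains a bounded number of defective items. We know of no earlier determination of its limit under optimal decoding.

### B. Connection with Multiple Access and Load Balancing

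A right node with $j$ defective neighbors is a $j$-user binary adder channel. Its sum capacity is the entropy of a $\mathrm{Bin}(j,1/2)$ variable [7]. Recovery therefore becomes a fractional load balancing problem in which the capacity of a node is a concave function of its number of users.

Integer capacities lead to hypergraph orientation [8], and constant real capacities to the densest subgraph problem [9]. Our recursion is of the kind used in [9]. Our main lower bound is an analogue, averaged over the defective set, of Ruozzi's Bethe bound for log-supermodular models [10]. Its proof uses the contact-point idea that Mourrat applied to non-convex spin glasses [11]. We also use Ahlswede's wringing technique [12] and the potential method for spatial coupling [13], [14].

### C. Main Contributions

Fix $\ell$ and $t$ with $(\ell-1)t\ge2$. We define a constant $\kappa^*$ and prove the following for approximate recovery.

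1. Nearly regular designs approach $\kappa^*K\log_2(N/K)$ tests with decoding time $K\,\mathrm{polylog}(N/K)$. The exponent depends on the accuracy and on the distance to the threshold.
2. No nearly regular graph has a smaller constant, whatever its signature matrices and decoder.
3. An explicit constant $\kappa_0\le\kappa^*$ is a lower bound for all graphs of average left degree at most $\ell$. For fixed $\ell$, the ratio $\kappa^*/\kappa_0$ tends to one exponentially fast in $t\log t$.

We do not settle whether a graph far from regular can have a constant below $\kappa^*$. For small $t$ we give bounds on $\kappa^*$, not its numerical value.

## II. Problem Setup and Notation

Logarithms are to base 2, and $x^+=\max(x,0)$. Put $R=N/K$ and $L=\log R$, and let $K,R\to\infty$. The defective set $D$ is a uniformly random $K$-subset of the items. Throughout, the integer $\ell\ge2$ and the real number $t$ satisfy $(\ell-1)t\ge2$.

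**Definition 1.** A *design of load* $\lambda\in(0,\infty)$ is a sequence of bipartite graphs with $N$ left nodes (items), $M$ right nodes and at most $\ell N$ edges, such that $\ell K/M\to\lambda$. A right node $v$ of degree $r_v$ carries a matrix $\mathbf U_v\in\{0,1\}^{s\times r_v}$, where $s=(t+o(1))L$. It reports the integer sum $\mathbf z_v$ of the columns of its defective neighbors. The design is *$\delta$-regular* if every left degree is $\ell$ and $\sum_v|r_v-\ell N/M|\le\delta N$.

The number of tests is
$$m=Ms=(\ell t/\lambda+o(1))KL .$$
The designs of [1] are $0$-regular. The *error* of a decoder with output $\hat D$ is $\mathbb E|\hat D\triangle D|/K$.

Let $h(j)$ be the entropy of $\mathrm{Bin}(j,1/2)$, and put
$$g(j)=t\,h(j),\qquad \bar g(\lambda)=\mathbb E\,g(\mathrm{Po}(\lambda)).$$
For independent fair bits, $h(j+1)-h(j)=I(X_1;X_1+\dots+X_{j+1})$, which decreases in $j$. Hence $g$ and $\bar g$ are increasing and concave. Also $g(0)=0$, $g(1)=t$, and $h(j)=\frac12\log(\pi ej/2)+o(1)$.

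We view an item as the hyperedge formed by its right neighbors. The *deficiency* of a multiset $E$ of hyperedges is
$$F(E)=\max_{B\subseteq E}\Big(|B|-\sum_v g(\deg_Bv)\Big).\tag{1}$$
Adding a hyperedge increases $F$ by an amount in $[0,1]$.

## III. Proposed Algorithm

### A. Supply and demand at a right node

Measure information in units of $L$ bits, so that each defective item needs one unit. An item sends to a right node a *demand* in $[0,1]$, which is the part of that unit not supplied by its other nodes. For a list $\mathbf a$ of demands, define
$$\psi_i(\mathbf a)=\max_B\Big(\sum_{j\in B}a_j-g(|B|+i)\Big)\quad(i=0,1),\qquad \eta(\mathbf a)=\psi_0(\mathbf a)-\psi_1(\mathbf a).$$
The number $\eta(\mathbf a)\in[0,t]$ is the node's *supply* to one further item. Adding a demand $x$ increases $\psi_0$ by $(x-\eta)^+$. Zero demands have no effect.

**Example 1.** For $t=2$, the values $g(1),\dots,g(5)$ are about $2,\,3,\,3.62,\,4.06,\,4.40$. A node with five unknown items cannot identify them. It nevertheless supplies $\eta(1,1,1,1)\approx0.40$ to each, which lowers their demands at other nodes.

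For a Poisson process $\mathbf a$ with finite intensity measure $\nu$ on $[0,1]$, let
$$\Gamma(\nu)=\mathbb E\psi_0(\mathbf a),\qquad \mathcal S(\nu)=\text{law of }\eta(\mathbf a).$$
For independent supplies $\eta_i$ with laws $\pi_i$ on $[0,t]$, let
$$\mathcal A(\pi_1,\dots,\pi_{\ell-1})=\text{law of }\Big(1-\sum_{i<\ell}\eta_i\Big)^+,\qquad W(\pi_1,\dots,\pi_\ell)=\mathbb E\Big(1-\sum_{i\le\ell}\eta_i\Big)^+ .$$
A single argument means that all arguments are equal.

A law $\pi$ is a *fixed point at load $\lambda$* if $\pi=\mathcal S(\lambda\mathcal A(\pi))$. The point mass $\pi^\circ$ at $t$ is always a fixed point, and we call the others *nontrivial*.

**Definition 2.** Put $\Phi_\lambda(\pi)=\Gamma(\lambda\mathcal A(\pi))-\lambda(1-1/\ell)W(\pi)$, and
$$\lambda^*=\inf\{\lambda:\ \Phi_\lambda(\pi)\ge0\text{ for some nontrivial fixed point }\pi\text{ at load }\lambda\}.$$
Let $\lambda_0$ be the positive solution of $\lambda_0=\ell\,\bar g(\lambda_0)$. Set $\kappa^*=\ell t/\lambda^*$ and $\kappa_0=\ell t/\lambda_0$.

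### B. Encoding algorithm

The design has integer constants $w,J,j_0$ and a chunk length $b=\Theta(\log L)$.

*Graph.* Let $A=\lceil L\rceil$. Divide the items into $KA$ blocks whose sizes differ by at most one. Arrange the right nodes in $J+w-1$ classes of size $n=\lceil\ell K/(\lambda(J+w-1))\rceil$. Each block independently chooses a uniform position $y\in\{1,\dots,J\}$ and $\ell$ distinct uniform nodes from classes $y,\dots,y+w-1$. All its items are joined to these nodes.

*Header rows.* Every node has an all-ones row. A node with at most $A^2$ blocks also has the parity-check rows of a $j_0$-error-correcting BCH code, with one column per block, shared by the items of that block.

*Label rows.* Give the items of each block distinct $A$-bit labels, and cut the labels into $\lceil A/b\rceil$ chunks of $b$ bits, padding the last. For each block, each of its nodes and each $b$-bit string, draw an independent uniform column of length $\lfloor tb\rfloor$. The signature of an item at a node stacks the columns of its chunks.

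After padding with zero rows, every node has $s=tL+O(\log L)$ rows.

### C. Decoding algorithm

The decoder has a depth parameter $k$ and a constant $\gamma>0$.

1. At each node with at most $A^2$ blocks and count $j\le j_0$, decode the header modulo 2. This gives the blocks with an odd number of defective items. If there are $j$ such blocks, call the node *open*. All defective blocks at an open node are then known, and each contains one defective item.

2. Take each block found in this way as a root. Explore $k$ layers of right nodes from it through defective blocks, and abandon the root if a node is not open. Let $V_0$ be the explored nodes, and $E_0$ the defective blocks incident with them. Find an inclusion-maximal maximizer $B_0$ of (1) over $B\subseteq E_0$, with the sum restricted to $V_0$. Abandon the root if it lies in $B_0$.

3. Decode each chunk separately. Let $\mathbf z$ be its outcomes on $V_0$, and put $C_0=E_0\setminus B_0$. For an assignment $x$ of strings to some of the blocks, let $P(\mathbf z\mid x)$ be the likelihood when all other blocks contribute independent uniform columns. Accept an assignment $x$ on $C_0$ if
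$$P(\mathbf z\mid x)>2^{b|C|+\gamma b}\,P(\mathbf z\mid x_{C_0\setminus C})\quad\text{for every nonempty }C\subseteq C_0.\tag{2}$$
If every chunk has a unique accepted assignment, output the item of the root block with the resulting label, if there is one.

The size of $E_0$ is bounded in terms of $\ell,j_0,k$. With the design stored in tables, exhaustive search takes $KL^{O(1)}$ operations in total.

## IV. Main Results

Theorems 1 and 2 identify $\kappa^*$ as the optimal constant for nearly regular designs. Theorem 3 treats arbitrary graphs. All three assume the setting of Section II.

**Theorem 1.** *For every $\lambda<\lambda^*$ and $\delta>0$, there are a $\delta$-regular design of load $\lambda$ and a decoder whose error is at most $\delta$ for large $K$. The decoder uses $O(KL^{C})$ operations, where $C=C(\ell,t,\lambda,\delta)$.*

**Theorem 2.** *For every $\lambda>\lambda^*$ there is $\delta>0$ such that every $\delta$-regular design of load $\lambda$, under every decoder, has error at least $\delta$ for large $K$.*

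**Theorem 3.** *Every design of load $\lambda$, under every decoder, has error at least $1-\ell\bar g(\lambda)/\lambda-o(1)$. In particular, $\lambda^*\le\lambda_0$. Moreover, for each $\ell$ there is $c>0$ such that, for all large $t$,*
$$\lambda^*\ge\lambda_0-e^{-ct\log t}.$$

| $(\ell,t)$ | $(3,1)$ | $(2,2)$ | $(2,3)$ | $(2,4)$ |
|---|---|---|---|---|
| Constant $t\,c(t)$ of [1] | 1.222 | 1.194 | 1.164 | 1.176 |
| Upper bound on $\kappa^*$ | 0.548 | 0.511 | 0.431 | 0.364 |
| $\kappa_0$, rounded down | 0.415 | 0.365 | 0.317 | 0.292 |

*Table I. Coefficients of $K\log(N/K)$ at the parameters of [1].*

## V. Proofs of Main Theorems

All lemmas are proved in the appendix.

For demand measures, write $\nu\preceq\nu'$ if $\nu((u,1])\le\nu'((u,1])$ for all $u\ge0$. For supply laws, write $\pi\preceq\pi'$ if $\pi([0,u])\le\pi'([0,u])$ for all $u$. In both orders the larger object is less favorable to the decoder. Define the bilinear pairing
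$$\langle\nu,\pi\rangle=\iint(a-\eta)^+\,\nu(da)\,\pi(d\eta)=\int_0^1\nu((u,1])\,\pi([0,u])\,du.\tag{3}$$
Then $\langle\mathcal A(\pi_1,\dots,\pi_{\ell-1}),\pi_\ell\rangle=W(\pi_1,\dots,\pi_\ell)$.

**Lemma 1.**

(a) *The maps $\Gamma,\mathcal S,\mathcal A,W$ are weakly continuous, and $\mathcal S,\mathcal A$ preserve order.*

(b) *If $\nu$ and $\nu'$ are comparable, then $\Gamma(\nu')\ge\Gamma(\nu)+\langle\nu'-\nu,\mathcal S(\nu)\rangle$.*

(c) *If $\pi_i\preceq\pi_i'$ for all $i\le\ell$, or $\pi_i\succeq\pi_i'$ for all $i\le\ell$, then*
$$W(\boldsymbol\pi')-W(\boldsymbol\pi)\ge\sum_i\big(W(\pi_i',\boldsymbol\pi_{-i})-W(\boldsymbol\pi)\big).$$

### A. Proof of Theorem 1

Consider the following recursion, indexed by $x,y\in\mathbb Z$:
$$\bar\pi_y=\frac1w\sum_{x=y}^{y+w-1}\pi_x,\qquad \alpha_y=\lambda'\mathcal A(\bar\pi_y)\mathbf 1\{y\ge1\},\qquad \nu_x=\frac1w\sum_{y=x-w+1}^{x}\alpha_y,\qquad \pi_x\leftarrow\mathcal S(\nu_x).\tag{4}$$

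**Lemma 2.** *Let $\lambda'<\lambda^*$ and let $w$ be large enough. If (4) starts with all supplies equal to zero, then every $\pi_x$ converges to $\pi^\circ$.*

**Lemma 3.** *For fixed $j_0,k$, there are $\gamma,c>0$ with the following property. Suppose that the neighborhood of a root is a tree with all explored nodes open. Compute supplies and demands toward the root, starting with demand 1 on the outermost blocks. If the $\ell$ supplies to the root sum to more than 1, then $B_0$ omits the root. Moreover, for large $b$, each chunk is decoded correctly with probability at least $1-2^{-cb}$ over the label rows.*

Choose $\lambda'\in(\lambda,\lambda^*)$, and take $w$ from Lemma 2. Choose $J$ large enough that $\lambda(J+w-1)/J<\lambda'$.

Nodes in classes $w,\dots,J$ have mean degree $\ell N/(Jn)$ and standard deviation $O(R/\sqrt A)$. The remaining $2(w-1)$ classes have smaller mean degree. Thus
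$$\mathbb E\sum_v|r_v-\ell N/M|=O(w/J)N+o(N),$$
which is below $\delta N/3$ when $J$ and $K$ are large.

Only an $O(1/A)$ expected fraction of the defective items share a block with another, and distinct blocks choose their nodes independently. Hence the fixed-depth neighborhood of a random defective item converges in law to a multitype Poisson tree. In this tree, a node of class $x$ has a Poisson number of child blocks from each position whose window contains $x$. Each of these numbers has mean $\lambda(J+w-1)/(Jw)$. The nodes of a block have independent uniform classes in its window.

The supply laws on the tree obey (4), with a smaller load and with $\mathbf 1\{1\le y\le J\}$ as the indicator. By Lemma 1(a), they lie between $\pi^\circ$ and the iterates of (4), so they converge to $\pi^\circ$. Since $\ell t>1$, taking $k$ large makes the supplies to the root sum to more than 1 with probability arbitrarily close to one.

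Next take $j_0$ large, so that a count above $j_0$ in the neighborhood has arbitrarily small probability. A node with more than $A^2$ blocks occurs there with probability $o(1)$, by Markov's inequality. Finally put $b=\lceil(2/c)\log L\rceil$. Lemma 3 and a union bound show that some chunk fails with probability $o(1)$.

Every false output can be charged to a missed defective item in the same block. The error, averaged over the design, can therefore be made smaller than $\delta/3$. By Markov's inequality, some realization is $\delta$-regular and has error at most $\delta$. ∎

### B. Proof of Theorem 2

Let $D'$ be the multiset containing each item $\mathrm{Po}(1/R)$ times, independently. The next lemma removes the signature matrices and the decoder from the problem.

**Lemma 4.** *Every design and decoder satisfy $\mathbb E|\hat D\triangle D|\ge\mathbb EF(D')-o(K)$.*

We bound $\mathbb EF$ in a more general model on a finite vertex set $V$. Each $\ell$-set $e$ appears $\mathrm{Po}(\omega_e)$ times, with weight 1. Each vertex $v$ also receives singleton edges, whose weights form a Poisson process of finite intensity $\mu_v$ on $[0,1]$. All these choices are independent. Define $F$ by (1), with $|B|$ replaced by the total weight of $B$.

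For a family $\boldsymbol\pi=(\pi_v)_{v\in V}$ of supply laws, put
$$\nu_v(\boldsymbol\pi)=\mu_v+\sum_{e\ni v}\omega_e\mathcal A(\boldsymbol\pi_{e\setminus v}),\qquad \mathcal T(\boldsymbol\pi)_v=\mathcal S(\nu_v(\boldsymbol\pi)),$$
$$\mathcal B(\boldsymbol\pi)=\sum_v\Gamma(\nu_v(\boldsymbol\pi))-(\ell-1)\sum_e\omega_eW(\boldsymbol\pi_e).$$

**Lemma 5.** *Suppose that $\mathcal T(\boldsymbol\pi)\succeq\boldsymbol\pi$ in every coordinate, or $\mathcal T(\boldsymbol\pi)\preceq\boldsymbol\pi$ in every coordinate. Then the iterates of $\mathcal T$ converge to a fixed point $\boldsymbol\pi'$ with $\mathcal B(\boldsymbol\pi')\ge\mathcal B(\boldsymbol\pi)$.*

**Lemma 6.** *For all $V$, $(\omega_e)$ and $(\mu_v)$, every fixed point $\boldsymbol\pi$ of $\mathcal T$ satisfies $\mathbb EF\ge\mathcal B(\boldsymbol\pi)$.*

Lemma 6 is the central step. It has no error term and makes no assumption about cycles.

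Let $\lambda>\lambda^*$. There are $\lambda_1<\lambda$ and a nontrivial fixed point $\pi_1$ at load $\lambda_1$ with $\Phi_{\lambda_1}(\pi_1)\ge0$. Its demands are positive with positive probability, and $g(j)=o(j)$, so $\Gamma(\lambda_1\mathcal A(\pi_1))>0$. Lemma 1(b) with $\nu'=0$ then gives $W(\pi_1)>0$. A second application gives
$$\Phi_\lambda(\pi_1)\ge\Phi_{\lambda_1}(\pi_1)+(\lambda-\lambda_1)W(\pi_1)/\ell>0.$$
Apply Lemma 5 to a single $\ell$-set of intensity $\lambda$, starting with $\pi_1$ at each vertex. The iterates remain symmetric. This yields a fixed point $\pi$ at load $\lambda$ with $\Phi_\lambda(\pi)>0$.

Now take a $\delta$-regular design of load $\lambda$. The expected degrees $d_v=r_v/R$ in $D'$ satisfy $\sum_v|d_v-\lambda|\le(\delta+o(1))K$. Decrease the hyperedge intensities, by at most $(\delta+o(1))K$ in total, until every expected degree $d_v'$ is at most $\lambda$. This cannot increase $\mathbb EF$.

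Next add singleton edges with $\mu_v=(\lambda-d'_v)\mathcal A(\pi)$. This increases $\mathbb EF$ by at most
$$\sum_v(\lambda-d_v')\le(\ell\delta+o(1))K.$$
The constant family $\pi_v=\pi$ is a fixed point of the resulting model. Since $\ell\sum_e\omega_e\le M\lambda$, its value of $\mathcal B$ is at least $M\Phi_\lambda(\pi)$. Lemma 6 gives
$$\mathbb EF(D')\ge\big(\ell\Phi_\lambda(\pi)/\lambda-\ell\delta-o(1)\big)K .$$
For small enough $\delta$, Lemma 4 completes the proof. ∎

### C. Proof of Theorem 3

Take $B=D'$ in (1). Since $\bar g$ is concave and increasing,
$$\mathbb EF(D')\ge K-\sum_v\bar g(r_v/R)\ge K-M\bar g(\ell K/M).$$
Lemma 4 gives the first assertion. The limiting bound is positive for $\lambda>\lambda_0$, so Theorem 1 implies $\lambda^*\le\lambda_0$. The last assertion follows from the next lemma.

**Lemma 7.** *For each $\ell$ there is $c>0$ such that the following holds for large $t$. If $\lambda\le\lambda_0$ and a nontrivial fixed point $\pi$ at load $\lambda$ has $\Phi_\lambda(\pi)\ge0$, then $\lambda\ge\lambda_0-e^{-ct\log t}$.* ∎

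## VI. Evaluation of $\kappa^*$

Solving $\lambda_0=\ell\bar g(\lambda_0)$ for the four columns of Table I gives $\lambda_0\approx7.22,\ 10.94,\ 18.9,\ 27.4$, and hence the last row.

For the upper bounds we use Lelarge's theorem [8, Theorem 1]. Let $1\le p<\ell$ and $d\ge2$ be integers, and put $Q_d(\xi)=\Pr(\mathrm{Po}(\xi)\ge d)$. Define
$$c(\xi)=\frac{\xi}{\ell\Pr\big(\mathrm{Bin}(\ell-1,1-Q_d(\xi))<p\big)}.$$
Let $c^*=c(\xi)$ at the unique positive solution of
$$c(\xi)\,\mathbb E\big(p-\mathrm{Bin}(\ell,1-Q_d(\xi))\big)^+=d\,Q_{d+1}(\xi).$$
Consider a uniformly random $\ell$-uniform hypergraph with $M$ vertices and $\lfloor c'M\rfloor$ hyperedges, where $c'<c^*$. The theorem states that, with probability tending to one, each hyperedge can be assigned to $p$ of its vertices so that no vertex receives more than $d$.

Suppose that $d\le p\,g(d)$. By concavity, $\min(j,d)\le p\,g(j)$ for all $j$. Such an assignment then gives, for every $B$,
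$$p|B|\le\sum_v\min(\deg_Bv,d)\le p\sum_vg(\deg_Bv),$$
so $F=0$. Passing to the uniform Poisson model changes $o(M)$ hyperedges in expectation. That model therefore has $\mathbb EF=o(M)$ whenever its mean degree is below $\ell c^*$.

Above $\lambda^*$, Lemma 6 and the fixed point found in Section V-B give $\mathbb EF=\Omega(M)$. Hence $\lambda^*\ge\ell c^*$, that is, $\kappa^*\le t/c^*$.

For Table I we take $(p,d)=(2,4),(1,4),(1,7),(1,11)$. These are admissible because $h(4)>2.03$, $h(7)>2.44$ and $h(11)>2.77$. They give $c^*\approx1.828,\ 3.921,\ 6.975,\ 10.994$.

## VII. Comparison Results

For approximate recovery with $\ell=t=2$, the number of tests in [1] can be divided by $2.3$. No graph, signature matrices and decoder with these parameters can divide it by $3.3$.

The gain requires the integer outcomes. A parity carries at most one bit, and the counts at all right nodes carry $O(K)$ bits together. A decoder restricted to these, as in [1] and [2], cannot have a constant below 1.

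For large $t$, better signature matrices alone do not let peeling reach $\kappa^*$. Let $T$ be the largest integer with $g(T)\ge T$. If a signature matrix with $\Theta(R)$ columns is $j$-separable, the entropy of a sum of $j$ random columns gives $j\le g(j)$, so $j\le T$. Peeling with such matrices recovers at most $TM$ items. It thus obtains at most $T/t\le h(T)=\frac12\log(\frac{\pi e}4t\log t)+o(1)$ bits per test. In contrast, Theorem 3 gives
$$\frac1{\kappa^*}=\frac12\log\Big(\frac{\pi e}{4}\,\ell\,t\log t\Big)+o(1)\qquad(t\to\infty),$$
an additional $\frac12\log\ell$ bits per test.

Exact recovery can be obtained with a few tests outside Definition 1 when $K\le N^\theta$ for a fixed $\theta<1$. Append the parity-check matrix of a BCH code on all $N$ items that corrects $\lceil\sqrt\delta K\rceil$ errors. This costs $O(\sqrt\delta)KL$ tests. The parities of these tests reveal $\hat D\triangle D$ with probability at least $1-\sqrt\delta$, by Markov's inequality.

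## Appendix: Proofs of Lemmas

We use two facts about a Poisson process $\Pi$ of finite intensity [15]. If $f$ has bounded increments and the intensity moves in direction $\rho$, the derivative of $\mathbb Ef(\Pi)$ is $\int\mathbb E[f(\Pi\cup\{x\})-f(\Pi)]\rho(dx)$. Also, two increasing events are nonnegatively correlated (the Harris inequality).

**Proof of Lemma 1.** For a set $E$ of weighted edges and a vertex set $Y$, put
$$F(E,Y)=\max_{B\subseteq E}\Big(\mathrm{weight}(B)-\sum_vg\big(\deg_Bv+\mathbf 1\{v\in Y\}\big)\Big).\tag{5}$$
Since $g$ is concave, the maximized expression is jointly supermodular in $B$, $Y$ and the weights. Given maximizers for two arguments, their union and intersection are feasible for the join and the meet of those arguments. Hence (5) is jointly supermodular in $E$, $Y$ and the weights.

On one vertex, this shows that $\eta$ does not increase when a demand is added or raised. If $\nu\preceq\nu'$, couple the two processes by applying their inverse tail functions to one unit-rate process. This proves that $\mathcal S$ preserves order, and the claim for $\mathcal A$ is immediate. Continuity follows by conditioning on the number of demands. This proves (a).

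For (b), put $\nu_\theta=(1-\theta)\nu+\theta\nu'$. The derivative of $\Gamma(\nu_\theta)$ is $\langle\nu'-\nu,\mathcal S(\nu_\theta)\rangle$. By (a) and (3), it is at least $\langle\nu'-\nu,\mathcal S(\nu)\rangle$.

For (c), couple the supplies independently over $i$ so that all differences $d_i=\eta_i'-\eta_i$ have the same sign. The convex function $\varphi(y)=(1-y)^+$ then satisfies $\varphi(y+\sum_i d_i)-\varphi(y)\ge\sum_i(\varphi(y+d_i)-\varphi(y))$. ∎

**Proof of Lemma 2.** We first separate the nontrivial fixed points from $\pi^\circ$. We have $\eta(\mathbf a)\ge t-\sum_i a_i$ and $(\ell-1)t\ge2$. So an outgoing demand is at most $(X-1)^+$, where $X$ is the sum of the demands at the item's other $\ell-1$ nodes. For numbers in $[0,1]$, Bonferroni's inequality gives $(\sum_i a_i-1)^+\le\sum_{i<j}a_ia_j$. The mean demand $\bar a$ at a fixed point therefore satisfies
$$\bar a\le\big((\ell-1)\lambda'\bar a\big)^2/2 .$$
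Thus $\bar a$ is bounded away from zero on the nontrivial fixed points, and these form a compact set. Since $\lambda'<\lambda^*$, there is $c>0$ such that $\Phi_{\lambda'}\le-c$ on this set. Take $w>\lambda'/c$.

The iterates of (4) decrease with the iteration number and are nondecreasing in $x$. They converge to a solution $(\pi_x)$ of (4). As $x\to\infty$, this solution increases to a fixed point $\pi_\infty$ at load $\lambda'$. Since $\nu_0=0$, Lemma 1(b) and summation by parts give, for $X\ge w$,
$$\Gamma(\nu_X)\ge\frac1w\sum_{x=1}^X\langle\alpha_x-\alpha_{x-w},\pi_{x-1}\rangle=\frac1w\sum_{y=X-w+1}^X\langle\alpha_y,\pi_{y-1}\rangle-\sum_{y=1}^{X-w}\langle\alpha_y,\bar\pi_y-\bar\pi_{y-1}\rangle .$$
The first term on the right tends to $\lambda'W(\pi_\infty)$. To bound the second, use Lemma 1(c):
$$\sum_{y\ge1}\langle\mathcal A(\bar\pi_{y-1}),\bar\pi_y-\bar\pi_{y-1}\rangle\le W(\pi_\infty)/\ell .$$
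The distribution function of $\bar\pi_y-\bar\pi_{y-1}$ takes values in $[0,1/w]$. By (3) and telescoping,
$$\sum_{y\ge1}\langle\mathcal A(\bar\pi_y)-\mathcal A(\bar\pi_{y-1}),\bar\pi_y-\bar\pi_{y-1}\rangle\le1/w .$$
Together these bounds give $\Phi_{\lambda'}(\pi_\infty)\ge-\lambda'/w>-c$. Hence $\pi_\infty=\pi^\circ$, and so $\pi_x=\pi^\circ$ for all $x$. ∎

**Proof of Lemma 3.** On a tree, the supply and demand rules are the dynamic program for (1). The supply of a node is the loss in its subtree when its parent block is forced into $B$. The best value with the root included, minus the best value with it excluded, is therefore $1-\sum_i\eta_i<0$. So the root lies in no maximizer.

By the maximality of $B_0$, every nonempty $C\subseteq C_0$ satisfies
$$\sum_{v\in V_0}\big(g(\deg_{B_0\cup C}v)-g(\deg_{B_0}v)\big)\ge|C|+2\gamma.\tag{6}$$
One $\gamma>0$ works for all the finitely many possible neighborhoods.

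For the true assignment, the logarithm of the likelihood ratio in (2) is a sum of $\lfloor tb\rfloor$ independent bounded variables. The mean of each is the left side of (6) divided by $t$. By Hoeffding's inequality, the true assignment is rejected with probability $2^{-\Omega(b)}$.

An assignment that is wrong exactly on $C$ uses, on $C$, columns independent of $\mathbf z$ and of the true columns. Its likelihood ratio for $C$ has mean one, so it passes (2) with probability at most $2^{-b|C|-\gamma b}$. There are at most $2^{b|C|}$ such assignments and boundedly many sets $C$. ∎

**Proof of Lemma 4.** For random variables $X_1,\dots,X_j$, write $\mathrm{TC}(X)=\sum_iH(X_i)-H(X)$. This is the least relative entropy of their joint law from a product law.

*Step 1: nearly independent columns.* We claim that for each $j$ and $\epsilon>0$ there is a constant $\Lambda$ such that all random vectors $X_1,\dots,X_j\in\{0,1\}^s$ satisfy
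$$H(X_1+\dots+X_j)\le s\,(h(j)+2\epsilon)+\Lambda\,\mathrm{TC}(X).\tag{7}$$
A sum of $j$ independent bits has entropy at most $h(j)$ [16]. By compactness, there is $\Lambda'>0$ such that a sum of $j$ arbitrary bits has entropy at most $h(j)+\epsilon+\Lambda'\,\mathrm{TC}$.

Let $X^I$ denote the restriction of all $j$ vectors to a set $I$ of rows. The chain rule and the fact that conditioning reduces entropy give, for each row $a$,
$$\mathrm{TC}(X\mid X^I)\ge\mathrm{TC}(X^{\{a\}}\mid X^I)+\mathrm{TC}(X\mid X^{I\cup\{a\}}).$$
Start with $I=\emptyset$, and add a row whenever the first term on the right exceeds $\epsilon/\Lambda'$. This stops with $|I|\le\Lambda'\,\mathrm{TC}(X)/\epsilon$. Given $X^I$, every row sum then has conditional entropy at most $h(j)+2\epsilon$. Since $H(X^I)\le j|I|$, (7) follows.

*Step 2: the outcomes of a selected subset.* Let $B\subseteq D$ attain $F(D)$. Put $j_v=\deg_Bv$ and $d_v=r_v/R$, and let $\mathbf z_v^B$ be the contribution of $B$ to $\mathbf z_v$.

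Fix $v$ and put $p_j=\Pr(j_v=j)$. Given $j_v=j$, list the members of $B$ at $v$ in uniformly random order. A given $j$-set lies in $D$ with probability at most $R^{-j}$, so each list has conditional probability at most $R^{-j}/(j!\,p_j)$. Comparing with $j$ independent uniform neighbors of $v$ shows that the listed columns have $\mathrm{TC}\le\log\big(d_v^j/(j!\,p_j)\big)$. By Jensen's inequality, the average of this bound over $j$ is at most $d_v\log e$.

Choose $j_1$ so that $\log(j+1)\le\epsilon j$ for $j>j_1$. Apply (7) when $j\le j_1$, and the bound $s\log(j+1)$ otherwise. Also $H(j_v)\le1+d_v$, $\sum_vd_v\le\ell K$ and $M=O(K)$. As $\epsilon$ is arbitrary,
$$\sum_vH(\mathbf z_v^B)\le L\,\mathbb E\sum_vg(j_v)+o(KL).$$

*Step 3: describing $D$.* A random set of items with mean size $u$ has entropy at most $u\log(eN/u)\le uL+K\log e$. We may assume that the decoder is deterministic. The set $D\setminus B$ and the vectors $\mathbf z_v^B$ determine all outcomes, and hence $\hat D$. Together with $\hat D\triangle D$ they determine $D$. Thus
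$$KL\le H(D)\le L\Big(K-\mathbb E|B|+\mathbb E\sum_vg(j_v)+\mathbb E|\hat D\triangle D|\Big)+o(KL),$$
which gives $\mathbb E|\hat D\triangle D|\ge\mathbb EF(D)-o(K)$.

Finally, draw independent uniform items. Let $D$ be the first $K$ distinct ones, and $D'$ the first $\mathrm{Po}(K)$ draws. The multiset $D'\setminus D$ has expected size at most $\sqrt K+K^2/N=o(K)$. Hence $\mathbb EF(D)\ge\mathbb EF(D')-o(K)$. ∎

**Proof of Lemma 5.** By Lemma 1(a), the iterates are monotone and converge to a fixed point. It suffices to show that one step, from $\boldsymbol\pi$ to $\tilde{\boldsymbol\pi}=\mathcal T(\boldsymbol\pi)$, does not decrease $\mathcal B$. Lemma 1(b) at each vertex gives
$$\mathcal B(\tilde{\boldsymbol\pi})-\mathcal B(\boldsymbol\pi)\ge\sum_e\omega_e\Big(W(\tilde{\boldsymbol\pi}_e)-\sum_{v\in e}W(\tilde\pi_v,\boldsymbol\pi_{e\setminus v})+(\ell-1)W(\boldsymbol\pi_e)\Big).$$
Each bracket is nonnegative by Lemma 1(c). ∎

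**Proof of Lemma 6.** Fix $(\omega_e)$ and put $|\omega|=\sum_e\omega_e$. Let $u(\theta,\mu)$ and $\mathcal B_{\theta,\mu}$ denote $\mathbb EF$ and $\mathcal B$ for hyperedge intensities $\theta\omega_e$ and singleton intensities $\mu=(\mu_v)$. Write $|\mu|$ for the total mass of $\mu$. For $\epsilon>0$, consider
$$\Xi=u(\theta,\mu)-\mathcal B_{\theta,\mu}(\boldsymbol\pi)+\epsilon|\mu|+\epsilon(\ell|\omega|+1)\theta,$$
where $\theta\in[0,1]$, $\mu$ is arbitrary, and $\boldsymbol\pi$ is any fixed point for $(\theta,\mu)$.

We have $u\ge\sum_v\Gamma(\mu_v)$ and $\mathcal B_{\theta,\mu}\le\sum_v\Gamma(\mu_v)+\ell|\omega|$. So $|\mu|$ is bounded on each sublevel set of $\Xi$. By weak compactness and continuity, $\Xi$ has a minimizer $(\theta,\mu,\boldsymbol\pi)$. We show that $\theta=0$ there.

In the random model at the minimizer, use (5) to define $\Delta_Y=F(E,\emptyset)-F(E,Y)\ge0$. Adding an edge of weight $x$ on $Y$ increases $F$ by $(x-\Delta_Y)^+$. By supermodularity, each $\Delta_v$ is a nonincreasing function of $E$, and $\Delta_e\le\sum_{v\in e}\Delta_v$.

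*Varying $\mu$.* Add a small point mass at $x\in[0,1]$ to $\mu_v$. For the new parameters $\mathcal T(\boldsymbol\pi)\succeq\boldsymbol\pi$. By Lemma 5, some new fixed point has a value of $\mathcal B$ at least that of $\boldsymbol\pi$. By minimality, the derivative of the expression for $\Xi$, with $\boldsymbol\pi$ held fixed, is therefore nonnegative. This gives
$$\mathbb E(x-\Delta_v)^+\ge\mathbb E(x-\eta_v)^+-\epsilon\qquad(x\le1),\tag{8}$$
where the $\eta_v\sim\pi_v$ are independent of each other and of the model. For $x<0$, (8) is trivial.

*From vertices to hyperedges.* Let $Z$ be a sum of some of the variables $\Delta_{v'}$. Write
$$(x-Z-\Delta_v)^+=\int\mathbf 1\{Z\le y\}\,\mathbf 1\{\Delta_v<x-y\}\,dy.$$
Both events are increasing. By the Harris inequality, replacing $\Delta_v$ by an independent copy does not increase the expectation. By (8), replacing that copy by $\eta_v$ increases it by at most $\epsilon$. Now condition on $\eta_v$ and repeat for the other vertices of $e$. We obtain
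$$\mathbb E(1-\Delta_e)^+\ge\mathbb E\Big(1-\sum_{v\in e}\Delta_v\Big)^+\ge W(\boldsymbol\pi_e)-\ell\epsilon .$$
Consequently $\partial_\theta u\ge\sum_e\omega_eW(\boldsymbol\pi_e)-\ell|\omega|\epsilon$.

*Varying $\theta$.* With $\boldsymbol\pi$ held fixed, the fixed-point equations give
$$\partial_\theta\mathcal B_{\theta,\mu}(\boldsymbol\pi)=\ell\sum_e\omega_eW(\boldsymbol\pi_e)-(\ell-1)\sum_e\omega_eW(\boldsymbol\pi_e)=\sum_e\omega_eW(\boldsymbol\pi_e).$$
So the expression for $\Xi$ has $\theta$-derivative at least $\epsilon$. If $\theta>0$, decreasing $\theta$ slightly lowers it. For the new parameters $\mathcal T(\boldsymbol\pi)\preceq\boldsymbol\pi$, so Lemma 5 gives an admissible triple below the minimum. This is a contradiction.

Hence $\theta=0$, where $u=\mathcal B_{0,\mu}=\sum_v\Gamma(\mu_v)$. Thus $\Xi\ge0$ on all admissible triples. Evaluate it at $\theta=1$ with the given singleton intensities and fixed point, and let $\epsilon\to0$. ∎

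**Proof of Lemma 7.** Here $t\to\infty$, and the constants $c_i>0$ depend only on $\ell$. Let $T$ be the largest integer with $g(T)\ge T$. Then $g(j)\ge\min(j,T)$ for all $j$. The asymptotics of $h$ give
$$T\sim\tfrac t2\log t,\qquad\lambda_0\sim\ell T,\qquad g(\lceil2\lambda_0\rceil)\sim T.$$
By concavity, $g(j+1)-g(j)=O(t/j)$, so $\epsilon_0:=g(T+1)-g(T)\to0$.

At the fixed point, let $n$ be the number of demands at a node, $X$ their sum, and $\bar a>0$ the mean demand. Then $\mathbb EX=\lambda\bar a$ and $\operatorname{Var}X\le\lambda\bar a$. The lower bound on $g$ gives
$$\psi_0\le(X-T)^+,\qquad\psi_1\le\max(-1,X-T).\tag{9}$$
Call a node *active* if $\psi_0>0$. A maximizer for $\psi_0$ then has more than $T$ elements, so $\eta\le\epsilon_0$.

*A constant fraction of nodes is active.* A positive demand requires incoming supplies below 1. By (9),
$$\bar a\le\Pr(\eta<1)\le\Pr(X>T-1).$$
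If $\lambda\bar a\le T/2$, Chebyshev's inequality bounds the right side by $O(\bar a/T)$, a contradiction. Thus $\lambda\bar a>T/2$, and $\Pr(\eta<1)\ge\bar a\ge1/(3\ell)$.

If $\eta<1$, then $\psi_1>-1$, and a maximizer for $\psi_1$ has at least $T$ elements. Adding $7\ell$ demands of size at least $1/(6\ell)$ makes the node active, since $-1+7/6-7\ell\epsilon_0>0$. Demands of this size have intensity at least $\lambda\bar a/2\ge T/4$. Adding $7\ell$ independent ones therefore changes the law of the Poisson process by $o(1)$ in total variation. Hence a node is active with probability at least $1/(4\ell)$, and $W(\pi)\ge c_1$.

*Almost all nodes are active.* From $\Phi_\lambda(\pi)\ge0$ and (9), we get $\mathbb E(X-T)^+\ge c_2T$. Since $\operatorname{Var}X=O(T)$, it follows that $\lambda\ge\mathbb EX\ge(1+c_3)T$.

By Chernoff bounds, $X\ge(1+c_3/2)T$ and $n\le2\lambda_0$ except with probability $e^{-c_4T}$. In that case $X>g(n)$, so the node is active. A demand formed from active nodes is at least $1-\ell\epsilon_0>\epsilon_0$. Therefore, except with probability $e^{-c_5T}$, a node is active and all its demands exceed $\epsilon_0$. The maximizer for $\psi_0$ then contains every demand, and $\psi_0=X-g(n)$.

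*Conclusion.* On the exceptional events use $\psi_0\le X$, $g(n)\le tn$, $\eta\le t$ and the Cauchy–Schwarz inequality. This gives
$$\Gamma(\lambda\mathcal A(\pi))\le\lambda\bar a-\bar g(\lambda)+e^{-c_6T},\qquad \bar a\le1-(\ell-1)\mathbb E\eta+e^{-c_6T}.$$
Also $W(\pi)\ge1-\ell\,\mathbb E\eta$. The terms in $\mathbb E\eta$ cancel in $\Phi_\lambda$, leaving
$$0\le\Phi_\lambda(\pi)\le\lambda/\ell-\bar g(\lambda)+e^{-c_7T}.$$
The function $\lambda/\ell-\bar g(\lambda)$ vanishes at $\lambda_0$ and has derivative $1/\ell-o(1)$ on $[T,\lambda_0]$. Hence $\lambda_0-\lambda\le2\ell e^{-c_7T}$. ∎
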